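# HOW MANY DIRECT SEARCHES SURVIVE MERGING? SHARP BOUNDS FOR GLODS WITH SIMPLE DECREASE AT A NONDEGENERATE MINIMIZER

Claude

*Autonomous unpublished manuscript*

**Abstract.** GLODS is a multistart method that merges direct searches by means of a comparison radius tied to the step size, with the aim of leaving one search per local minimizer. We determine by how much its simple decrease version can miss this aim. Consider an interior minimizer whose Hessian has eigenvalues $0<\lambda_1\le\dots\le\lambda_n$, and let $\kappa_i=\lambda_n/\lambda_i$. Suppose that the poll sets consist of unit vectors and have cosine measure bounded away from zero, and that steps expand after every success and contract only when polling finds no better point. Then the worst-case number of searches that converge to this minimizer without ever merging lies between $\lfloor c\Phi\rfloor$ and $C\Phi$, where
$$\Phi=(\kappa_1\kappa_2)^{1/2}\,\kappa_3\cdots\kappa_n\,\bigl(1+\log(\kappa_2/\kappa_3)\bigr)$$
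and $c,C>0$ depend only on $n$ and the algorithmic parameters. In terms of the condition number $\kappa$, the worst case has order $\sqrt\kappa$ for $n=2$, $\kappa\log\kappa$ for $n=3$, and $\kappa^{n-2}$ for $n\ge4$. For large $\kappa$, there is no bound without step expansion, and duplicates are excluded only if the radius is enlarged by a factor of order $\kappa$. We also give explicit quadratics on which the coordinate directions leave polynomially many duplicates.

**Key words.** Global optimization, multistart strategies, direct-search methods, comparison radius, lower bounds.

**AMS subject classifications.** 90C56, 90C26, 90C30.

## 1. Introduction

We are concerned with the problem
$$\min\ f(x)\quad\text{s.t.}\quad x\in\Omega\subset\mathbb R^n,$$
where $n\ge2$, $\Omega$ is compact, derivatives are unavailable, and a list of the local minimizers is wanted.

A pure multistart strategy finds the same minimizer many times. To avoid this, Custódio and Madeira [4] proposed GLODS, in which every stored point carries a ball with radius proportional to its step size. A direct search ends when it enters the ball of a point that is at least as good, or when a better point enters its own current ball. The declared goal is to finish with one search per local minimizer. The analysis in [4] yields a subsequence of iterates with a stationary limit, but does not say how many searches remain.

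The same idea was later used in multiobjective optimization [5] and with trust regions [3]. Counting results are known for a different mechanism, Multilevel Single Linkage, where a suitable critical distance ensures that almost surely only finitely many local searches are started [8, 9]. There the distance depends on the sample size and decides whether a search begins. A rule that interrupts searches already under way is studied in [10], using gradients. We are not aware of any previous bound on the number of searches left by a radius based on the step size.

We obtain matching upper and lower bounds for GLODS with simple decrease, the version tested in [4]. Let $x_*$ be an interior minimizer whose Hessian $H$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_n$. Put $\kappa_i=\lambda_n/\lambda_i$, $\kappa=\kappa_1$, and
$$\Phi(H)=(\kappa_1\kappa_2)^{1/2}\Bigl(\prod_{i=3}^n\kappa_i\Bigr)\Bigl(1+\log\frac{\kappa_2}{\kappa_3}\Bigr),\tag{1.1}$$
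with $\kappa_3=1$ when $n=2$. Under the assumptions of Section 2, which include step expansion, at most $C\Phi(H)$ searches converge to $x_*$ without merging. This holds for every search step and every selection of poll centers. Conversely, for every such $f$ and $x_*$, suitable initial points, poll centers and orthogonal poll sets leave $\lfloor c\Phi(H)\rfloor$ searches.

Since $\kappa_n=1$ and $\kappa_3(1+\log(\kappa_2/\kappa_3))\le\kappa_2$, the largest value of $\Phi$ for a given $\kappa$ is
$$\sqrt\kappa\quad(n=2),\qquad \kappa(1+\log\kappa)\quad(n=3),\qquad\kappa^{n-2}\quad(n\ge4).\tag{1.2}$$
It is attained when $\kappa_1=\dots=\kappa_{n-1}$.

Duplicates also occur with the directions and step updates implemented in [4]. For $n\ge3$ we construct convex quadratics and initial lists for which, without further search steps, GLODS returns of the order of $\kappa^{\lfloor(n-1)/2\rfloor}$ active points at every stopping tolerance. If the order of the coordinate directions may vary between iterations, the exponent becomes $n-2$, which matches (1.2) for $n\ge4$.

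Section 2 recalls the algorithm and defines what is counted. Section 3 proves the upper bound and shows that enlarging the radius by a factor of order $\kappa$ leaves at most one search. Section 4 contains the constructions, which also show that this factor and the expansion of the step are needed. Section 5 discusses the scope of the results.

## 2. GLODS and its direct searches

GLODS keeps a list of feasible points. Each stored point $x$ is active or inactive, and has a step size $\alpha_x$ and a comparison radius $r_x$. We write $B_x$ for the closed Euclidean ball with center $x$ and radius $r_x$.

A point $z$ *submitted* to the list is ignored if it is infeasible or already stored. Otherwise, under simple decrease, [4, Algorithm 2.2] acts as follows.

- Every stored $y$ with $z\in B_y$ and $f(z)<f(y)$ becomes inactive, permanently.
- If no stored $y$ satisfies both $z\in B_y$ and $f(y)\le f(z)$, then $z$ is stored as active.
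- Otherwise $z$ is stored as inactive if it deactivated an active point, and is discarded if it did not.

We include a factor $\theta\ge1$ in the radius. The method of [4], with unit poll directions, is the case $\theta=1$.

**ALGORITHM 2.1 (GLODS with simple decrease).**

**Initialization.** Choose $0<\beta_1\le\beta_2<1$, $1\le\gamma_1\le\gamma_2$, $\alpha_0>0$ and $r_0\ge\theta\alpha_0$. Submit finitely many points, with parameters $\alpha_0$ and $r_0$.

**For** $k=0,1,2,\dots$

1. **Search step (optional).** Submit finitely many points. Those stored receive parameters with $r\ge\alpha>0$. If a new active point results, go to the next iteration.
2. **Poll step.** Select an active point $x$, with step size $\alpha$, and a positive spanning set $D_k$ of unit vectors. Submit the points $x+\alpha d$, $d\in D_k$, in some order. Opportunistic polling, which stops once a point is stored, is allowed. The iteration is *successful* if a new active point results and *unsuccessful* if nothing is stored.
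3. **Update.** After a success, each new active point receives a step size $\alpha'\in[\gamma_1\alpha,\gamma_2\alpha]$ and the radius $\theta\alpha'$. After an unsuccessful iteration, the step size of $x$ is replaced by a value in $[\beta_1\alpha,\beta_2\alpha]$.

A point is *born* at the iteration that stores it. After that iteration its radius is fixed and its step size can only decrease.

**DEFINITION 2.1.** *A point $z$ is the successor of $y$ if it is submitted in a poll around $y$, while $y$ is still active, and is stored as active. The pair $(y,z)$ is then a move, of length $\|z-y\|$. A direct search is a maximal sequence of points, each the successor of the previous one. It survives at $x_*$ if it is infinite and converges to $x_*$.*

A successor is strictly better than its predecessor and deactivates it. Hence at most one successor is born per iteration, and different direct searches are disjoint.

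**ASSUMPTION 2.1.** *There is $\nu>0$ such that $\max_{d\in D_k}v^\top d\ge\nu\|v\|$ for all $k$ and all $v\in\mathbb R^n$.*

**ASSUMPTION 2.2.** *At an unsuccessful iteration no feasible poll point is better than the poll center.*

Assumption 2.2 holds automatically unless a poll point coincides with a stored point. It is also used in the proof of [4, Theorem 3.11].

**ASSUMPTION 2.3.** *Steps expand after a success, that is, $\gamma_1>1$.*

**ASSUMPTION 2.4.** *The point $x_*$ is interior to $\Omega$, $f$ is twice continuously differentiable near $x_*$, $\nabla f(x_*)=0$, and $H=\nabla^2f(x_*)$ is positive definite.*

The algorithm only compares function values, so we may take $x_*=0$, $f(0)=0$ and $\lambda_n=1$. Put $q(x)=x^\top Hx$ and $\mu_i=\sqrt{\lambda_i}=\kappa_i^{-1/2}$, with $\mu_3=1$ when $n=2$. Fix a ball $U\subset\Omega$ centered at $0$ on which $\|\nabla^2f-H\|\le\lambda_1^2/2$. By Taylor's theorem, for $x\in U$,
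$$\tfrac12H\preceq\nabla^2f(x)\preceq\tfrac32H,\qquad \tfrac12\|Hx\|\le\|\nabla f(x)\|\le\tfrac32\|Hx\|,\tag{2.1}$$
$$|2f(x)-q(x)|\le\tfrac12\|Hx\|^2,\qquad \tfrac14q(x)\le f(x)\le\tfrac34q(x).\tag{2.2}$$

## 3. Upper bounds

Assumptions 2.1–2.4 hold throughout this section. We write $a\lesssim b$ if $a\le Cb$, where $C$ denotes constants depending only on $n,\nu,\beta_1,\gamma_1$.

### 3.1. Step sizes and separation

At unsuccessful iterations the step size controls the gradient [6, 7]. Expansion extends this control to all late moves.

**LEMMA 3.1.** *There is $K\lesssim1$ such that all but finitely many moves $(y,z)$ of a search surviving at $0$ satisfy $\|Hy\|\le K\|z-y\|$.*

*Proof.* Let the search be $\{x_j\}$, and put $a_j=\|x_{j+1}-x_j\|$ and $\rho_j=\|Hx_j\|/a_j$. The step sizes used at $x_{j+1}$ are at most $\gamma_2a_j\to0$, so for large $j$ its poll points lie in $U$.

If a poll around such a point $x$ is unsuccessful with step size $\alpha$, then Assumptions 2.1–2.2 and (2.1) give $0\le-\alpha\nu\|\nabla f(x)\|+\frac34\alpha^2$. Thus $\|Hx\|\le3\alpha/(2\nu)$.

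If some poll around $x_{j+1}$ is unsuccessful, the last one has $\alpha\le a_{j+1}/\beta_1$, and so $\rho_{j+1}\le3/(2\nu\beta_1)$. Otherwise $a_{j+1}\ge\gamma_1a_j$, and so $\rho_{j+1}\le(\rho_j+1)/\gamma_1$. With $K_1=\max\{3/(2\nu\beta_1),1/(\gamma_1-1)\}$, both cases give
$$(\rho_{j+1}-K_1)_+\le(\rho_j-K_1)_+/\gamma_1 .$$
Take $K=K_1+1$. □

For the rest of the section, fix any finite family of searches surviving at $0$. Delete an initial segment of each, so that all remaining points are successors lying in $U$ and all remaining moves satisfy Lemma 3.1. The remaining points are born at different iterations, and every move $(y,z)$ of length $a$ satisfies
$$\|Hy\|\le Ka,\qquad r_y\ge\theta a,\qquad r_z\ge\theta\gamma_1a.\tag{3.1}$$

Let $t_0>0$ be the smallest value of $f$ at the first remaining points. For $0<t<t_0$, each search has exactly one move $(y,z)$ with $f(y)>t\ge f(z)$. We say that this move *crosses level* $t$.

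**LEMMA 3.2.**

(i) *Let $x$ and $x'$ belong to different searches, with $x$ born first. If $f(x)\le f(x')$, or if the successor of $x$ is born after $x'$, then $\|x-x'\|>r_x$.*

(ii) *If distinct moves $(y,z)$ and $(y',z')$, of lengths $a$ and $a'$, cross the same level, then $\|y-y'\|>\eta\min\{a,a'\}$, where $\eta=\min\{1,\gamma_1-1\}$.*

*Proof.* (i) Suppose that $x'\in B_x$. Since $x'$ is stored as active, $f(x')<f(x)$. Then $x$ is inactive from that moment on and cannot acquire a successor.

(ii) Assume that $z$ is born before $z'$. If $y'$ is born after $z$, then (i) gives $\|y'-z\|>r_z\ge\gamma_1a$, because $f(z)<f(y')$. Hence $\|y'-y\|>(\gamma_1-1)a$. Otherwise both $y$ and $y'$ are born before both successors, and (i) gives $\|y-y'\|>\min\{r_y,r_{y'}\}\ge\min\{a,a'\}$. □

### 3.2. Counting the moves across a level

Put $R_t=2\sqrt{\kappa t}$. By (2.2), every $x\in U$ with $f(x)\le t$ has $\|x\|\le R_t$. A move crossing level $t$ is called *short* if its length is at most $10R_t$.

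**LEMMA 3.3.** *For $0<t<t_0$, the number of short moves crossing level $t$ is $\lesssim\Phi(H)$.*

*Proof.* Let $(y,z)$ be such a move, of length $a$, and choose $p$ on the segment $[y,z]$ with $f(p)=t$. Every $x$ with $\|x-y\|\le a$, including $p$, has $\|Hx\|\le(K+1)a$. Moreover $\|x-p\|\le2a$, so (2.2) gives
$$|q(x)-2t|\le\tfrac12\|Hp\|^2+4a\|Hp\|+4a^2\lesssim a^2 .$$

Now take $\sqrt{2t}$ as the unit of length, and use coordinates in an orthonormal eigenbasis of $H$. For $s$ an integer power of $2$, let $N(s)$ count the moves with $s/2<a\le s$. By Lemma 3.2(ii), the balls of radius $\eta s/4$ around their first points are disjoint. These balls lie in
$$V(s)=\{x:\ |q(x)-1|\le Cs^2,\ \|Hx\|\le Cs\}.$$
Hence $N(s)\lesssim s^{-n}\operatorname{vol}V(s)$.

Suppose first that $s\le1$. Substitute $x_i=v_i/\mu_i$, with Jacobian $J=\prod_{i=1}^n\mu_i^{-1}$. On $V(s)$,
$$\bigl|\|v\|^2-1\bigr|\le Cs^2,\qquad |v_i|\lesssim\min\{1,s/\mu_i\}.$$
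For fixed $v_3,\dots,v_n$, the pair $(v_1,v_2)$ lies in an annulus or disc of area $\lesssim s^2$.

If $s/\mu_2$ is below a small constant, more is true. In that case $v_1^2\ge1/2$, so for fixed $v_2,\dots,v_n$ the coordinate $v_1$ ranges over a set of measure $\lesssim s^2$, while $|v_2|\lesssim s/\mu_2$. In both cases the area available to $(v_1,v_2)$ is therefore $\lesssim s^2\min\{1,s/\mu_2\}$. Integrating over the other coordinates,
$$N(s)\lesssim J\min\Bigl\{1,\frac s{\mu_2}\Bigr\}\prod_{i=3}^n\frac1{\max\{s,\mu_i\}}\le\Bigl(J\prod_{i=3}^n\mu_i^{-1}\Bigr)\min\Bigl\{1,\frac s{\mu_2}\Bigr\}\min\Bigl\{1,\frac{\mu_3}s\Bigr\}.$$
The factor in parentheses equals $(\kappa_1\kappa_2)^{1/2}\prod_{i\ge3}\kappa_i$. The sum over $s$ of the product of the two minima is $\lesssim1+\log(\mu_3/\mu_2)$. Hence $\sum_{s\le1}N(s)\lesssim\Phi(H)$.

Suppose now that $s>1$. Since the moves are short, $s\lesssim1/\mu_1$. In the present units $q(p)\le2$, so the disjoint balls lie in the box $|x_i|\le\sqrt2/\mu_i+2s$. Thus
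$$N(s)\lesssim\prod_{i=1}^n\Bigl(1+\frac1{s\mu_i}\Bigr)\lesssim\frac1{s\mu_1}\prod_{i=2}^n\frac1{\mu_i}=\frac Js .$$
These terms have sum $\lesssim J\le\Phi(H)$. □

**COROLLARY 3.4.** *Let $x$ be a point of one of the searches, with $f(x)<t_0$. The number of other searches containing a point born before $x$ with value at most $f(x)$ is $\lesssim\Phi(H)$.*

*Proof.* Put $t=f(x)$. In such a search, the move $(y,z)$ crossing level $t$ has $z$ born before $x$. By (3.1) and Lemma 3.2(i), $\|z-y\|\le r_z<\|x-z\|\le2R_t$. The move is short, and Lemma 3.3 applies. □

### 3.3. Bounds on the number of survivors

It remains to control the searches that jump from far away to a point very close to the minimizer.

**THEOREM 3.5.** *Let Assumptions 2.1–2.4 hold and let $\theta\ge1$. In any run of Algorithm 2.1, at most $C\Phi(H)$ direct searches survive at $x_*$, where $C$ depends only on $n,\nu,\beta_1,\gamma_1$.*

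*Proof.* It suffices to bound the size of the finite family fixed above. Choose an iteration at the end of which the latest point $w_i$ of every search satisfies $f(w_i)<t_0$. Let $z_i$ be the successor of $w_i$, and let $t=\max_if(z_i)=f(z_\ell)$.

Corollary 3.4, applied to $z_\ell$, bounds the number of searches with $f(w_i)\le t$. For each of the others, $(w_i,z_i)$ crosses level $t$, and Lemma 3.3 bounds the number for which this move is short. Since $\|z_i\|\le R_t$, the remaining searches satisfy
$$\|w_i\|>9R_t,\qquad r_{w_i}\ge\|w_i-z_i\|\ge\|w_i\|-R_t .$$

Partition the unit sphere into $\lesssim1$ sets of diameter at most $1/2$, and group these $w_i$ according to their directions. Let $w$ and $w'$ be in the same group, with $w$ born first, and let $\xi$ and $\xi'$ be their norms. Lemma 3.2(i) gives
$$\xi-R_t<\|w-w'\|\le|\xi-\xi'|+\tfrac12\min\{\xi,\xi'\}.$$
The right-hand side equals $\xi-\xi'/2$ if $\xi'\le\xi$, and is at most $3\xi/4$ if $\xi<\xi'\le5\xi/4$. Both cases are impossible, because $\xi,\xi'>9R_t$. Within a group, norms therefore grow by a factor of at least $5/4$ in order of birth.

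Let $w'$ now be the last point born in its group. By (2.2), $f(w)\le\frac34\|w\|^2$ and $f(w')\ge\|w'\|^2/(4\kappa)$. Hence all but $\lesssim1+\log\kappa$ members $w$ of the group satisfy $f(w)\le f(w')$. Corollary 3.4, applied to $w'$, bounds the number of those that do. Finally, $1+\log\kappa\lesssim\sqrt\kappa\le\Phi(H)$. □

**THEOREM 3.6.** *Let Assumptions 2.1–2.4 hold, and let $K$ be the constant of Lemma 3.1. If $\theta\ge4K\kappa$, at most one direct search survives at $x_*$.*

*Proof.* Let $(y,z)$ be a move of length $a$, and let $x\in U$ satisfy $f(x)\le f(y)$. By (2.2) and (3.1),
$$\|x\|^2\le\kappa q(x)\le3\kappa q(y)\le3\kappa^2\|Hy\|^2\le(2K\kappa a)^2 .$$
The set of these $x$ contains $y$ and $z$ and has diameter at most $\theta a$. It is therefore contained in both $B_y$ and $B_z$.

Suppose that two searches survive. Take a point $x'$ of the second, with $f(x')<t_0$, born after the first remaining point of the first search. Let $(y,z)$ be the move of the first search crossing level $f(x')$.

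If $z$ is born before $x'$, then $x'\in B_z$ and $f(z)\le f(x')$. Otherwise, the point $w$ of the first search that is active when $x'$ is born has $f(w)\ge f(y)>f(x')$, and so $x'\in B_w$. Both cases contradict Lemma 3.2(i). □

## 4. Lower bounds

We call a run *regular* if it has the following properties.

- Polling is opportunistic, $r_0=\theta\alpha_0$, and no search step follows the initialization.
- The step size is halved after an unsuccessful iteration, and multiplied by a fixed $\gamma\in\{1,2\}$ after a success.
- Finitely many poll sets are used, each of the form $[Q\ \ {-Q}]$ with $Q$ rational and orthogonal.
- Any two initial points differ by $\alpha_0$ times an integer combination of poll directions.
- Assumption 2.2 holds.

A regular run meets the integer lattice requirements of [4, Section 3.1]. It satisfies Assumption 2.1 with $\nu=1/\sqrt n$, and Assumption 2.3 when $\gamma=2$. In this section, constants depend only on $n$.

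### 4.1. Searches along rays

Let Assumption 2.4 hold, with the normalization of Section 2, and put $A=24n$. We use three standard facts. Rational unit vectors are dense in the sphere. Each is the first column of a rational orthogonal matrix, obtained by a reflection. Rational orthogonal matrices are dense in the orthogonal group.

Let $g$ be a unit eigenvector for $\lambda_n=1$. Fix a rational orthogonal matrix $Q_0$ whose columns $d$ satisfy $|d^\top g|\ge1/(2\sqrt n)$, and hence $q(d)\ge1/(4n)$.

Let $d_1,\dots,d_M$ be distinct rational unit vectors, and let $\omega_1,\dots,\omega_M$ satisfy
$$\|Hd_i\|\le\omega_i\le\frac1{8A\theta}.\tag{4.1}$$
Choose an integer $N\ge\max_i1/(A\omega_i)$. *Trajectory $i$* starts at $4^iN\alpha_0d_i$, with step size $\alpha_0$ and radius $\theta\alpha_0$. At a point $\xi d_i$ with step size $\alpha$, it proceeds as follows.

- If $\alpha>A\omega_i\xi$, the step size is halved.
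- Otherwise it moves to $(\xi-\alpha)d_i$, which receives step size $\gamma\alpha$ and radius $\theta\gamma\alpha$.

A move reduces the norm by at most one eighth. Hence every point $x$ of trajectory $i$, including the first, satisfies
$$r_x\le4A\theta\omega_i\|x\|\le\tfrac12\|x\|.\tag{4.2}$$

Each trajectory makes infinitely many moves and converges to $0$. Indeed, if its norms had a limit $\xi_\infty>0$, its step sizes would stay above $\min\{\alpha_0,A\omega_i\xi_\infty/2\}$, which is impossible. Changing $\alpha_0$ only rescales the trajectories.

**LEMMA 4.1.** *Suppose there is $\delta>0$ such that $q(x)\le(1-\delta)q(y)$ whenever $i<j$, $y$ is on trajectory $i$, $x$ is on trajectory $j$, and $x\in B_y$. Then, for all small $\alpha_0$, there is a regular run in which the $M$ trajectories are direct searches surviving at $0$.*

*Proof.* Take $\alpha_0$ so small that all the balls lie in $U$, and that $q(x)\le(1-\delta)q(y)$ implies $f(x)<f(y)$ for points of the trajectories. This is possible because $2f/q\to1$ at $0$.

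Let $\xi_i$ be the norm of the current point of trajectory $i$. Visit the indices cyclically, performing one iteration per visit, but skip $i\ge2$ unless $\xi_i\ge8\xi_{i-1}$. Then $\xi_i\ge4\xi_{i-1}$ at all times. By (4.2), the balls of the current points are disjoint, and in particular all initial points are active. By induction on $i$, every trajectory receives infinitely many iterations.

We check that GLODS carries out the prescribed iteration at $x=\xi d_j$. If $\alpha>A\omega_j\xi$, poll with $[Q_0\ \ {-Q_0}]$. Since $\|Hx\|<\alpha/A$, (2.1) gives, for each poll direction $d$,
$$f(x+\alpha d)-f(x)\ge-\tfrac32\alpha\|Hx\|+\frac{\alpha^2}{16n}>0 .$$
The poll points lie in $B_x$ and in the ball of no other active point. None is stored, and the iteration is unsuccessful.

If $\alpha\le A\omega_j\xi$, use a poll set whose first direction is $-d_j$. The point $z=(\xi-\alpha)d_j$ is new. By strict convexity, it is better than all earlier points of its own trajectory. By (4.2), it lies in no ball of a stored point of a trajectory $i>j$. If it lies in the ball of a point $y$ of a trajectory $i<j$, then $y$ is already inactive, and $f(z)<f(y)$ by hypothesis. Thus $z$ is stored as active and deactivates only $x$. □

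The balls of different trajectories are allowed to overlap, provided that the trajectory arriving later has the lower values. This permits us to pack the rays as densely as Lemma 3.3 allows.

**LEMMA 4.2.** *Let $b=18A$. There is a set of $\gtrsim\Phi(H)$ points $u$ with $q(u)=1$, each with a scale $s(u)\in(0,1]$, such that*
$$\|Hu\|<2s(u),\qquad\|u\|\ge\sqrt\kappa/4,\qquad\|u-u'\|\ge b\max\{s(u),s(u')\}\quad(u\ne u').$$

*Proof.* Work in an orthonormal eigenbasis and put $v_i=\mu_iu_i$. Use the scales $s=\mu_2(64b)^k\le\mu_3$, $k=0,1,\dots$. Their number is $\gtrsim1+\log(\mu_3/\mu_2)$. At scale $s$, let each coordinate other than $v_2$ run over an arithmetic progression starting at the left end of its interval:

| coordinate | interval | spacing |
|---|---|---|
| $v_1$ | $[1/4,\ 1/2]$ | $b\mu_1s$ |
| $v_3$ (if $n\ge3$) | $[s/(4\mu_3),\ s/(2\mu_3)]$ | $4b\mu_2\mu_3$ |
| $v_i$, $i\ge4$ | $[0,\ s/(2\sqrt n\,\mu_i)]$ | $b\mu_is$ |

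Put $S=\sum_{i\ge3}v_i^2$, so that $S\le s^2/(2\mu_3^2)\le1/2$, and set $v_2=(1-v_1^2-S)^{1/2}$. Then $q(u)=1$ and $\|u\|\ge u_1\ge\sqrt\kappa/4$. Also $\|Hu\|^2=\sum_i\mu_i^2v_i^2\le\mu_2^2+s^2/2<4s^2$.

The number of terms in a progression is at least the length of its interval divided by its spacing. Each scale therefore contributes $\gtrsim(\mu_1\mu_2)^{-1}\prod_{i\ge3}\mu_i^{-2}$ points. (For $n=2$, the only scale is $s=\mu_2=1$.) The total is $\gtrsim\Phi(H)$.

Consider two points of the same scale. If they differ in $v_1$ or in some $v_i$ with $i\ge4$, their distance is at least $bs$. Otherwise they differ in $v_3$, and
$$|u_2-u_2'|\ge\frac{|v_3^2-v_3'^2|}{2\mu_2}\ge\frac1{2\mu_2}\cdot4b\mu_2\mu_3\cdot\frac s{2\mu_3}=bs .$$

Consider finally points of scales $s>s'$, which requires $n\ge3$. Then
$$S-S'\ge\frac{s^2}{16\mu_3^2}-\frac{s'^2}{2\mu_3^2}\ge\frac{s^2}{32}.$$
The norms $\sqrt{1-S}$ and $\sqrt{1-S'}$ of $(v_1,v_2)$ and $(v_1',v_2')$ thus differ by at least $s^2/64$. Since $\mu_1\le\mu_2$ and $s\ge64b\mu_2$, we obtain $\|u-u'\|\ge s^2/(64\mu_2)\ge bs$. □

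**THEOREM 4.3.** *Let $f$ and $x_*$ satisfy Assumption 2.4.*

(i) *For $\theta=1$ and $\gamma=2$, some regular run has at least $\lfloor c\Phi(H)\rfloor$ searches surviving at $x_*$, where $c>0$ depends only on $n$.*

(ii) *For $1\le\theta\le\kappa/(384n)$ and $\gamma=2$, some regular run has two searches surviving at $x_*$.*

(iii) *For $\theta=1$, $\gamma=1$, $\kappa\ge384n$ and every $M$, some regular run has $M$ searches surviving at $x_*$.*

*Proof.* (i) If $\sqrt\kappa<80A$, then $\Phi(H)$ is bounded in terms of $n$, and the claim is void for small $c$. Otherwise, take the points of Lemma 4.2 and perturb them slightly on $\{q=1\}$, so that their unit directions $d_i=u^i/\|u^i\|$ are rational. Writing $s_i$ for their scales, we retain
$$\|Hu^i\|\le2s_i,\qquad\|u^i\|\ge\sqrt\kappa/5,\qquad\|u^i-u^j\|\ge9As_i\quad(i\ne j).$$
Number the points by nondecreasing norm. The numbers $\omega_i=2s_i/\|u^i\|$ satisfy (4.1). Choose $\delta\in(0,1)$ with $\delta\|u^j\|<As_i$ for all $i,j$.

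Let $i<j$, and let $y=\tau u^i$ and $x=\tau'u^j$ be points of the corresponding trajectories. By (4.2), $r_y\le8A\tau s_i$. Since $\|u^j\|\ge\|u^i\|$, the distance $\|\tau'u^j-\tau u^i\|$ is nondecreasing in $\tau'$ for $\tau'\ge\tau$. At $\tau'=\tau$ it is at least $9A\tau s_i$. Consequently, for all $\tau'\ge(1-\delta)\tau$,
$$\|x-y\|\ge9A\tau s_i-\delta\tau\|u^j\|>r_y .$$
Thus $x\in B_y$ implies $q(x)<(1-\delta)^2q(y)$, and Lemma 4.1 applies.

(ii) Choose a rational unit vector $d_1$ with $\|Hd_1\|<2/\kappa$. Put $d_2=-d_1$ and $\omega_1=\omega_2=2/\kappa$, so that (4.1) holds. By (4.2), no ball of one trajectory meets the other ray, and Lemma 4.1 applies.

(iii) Since $\kappa>1$, the function $q$ is not constant on any nonempty open subset of the sphere. We can therefore choose rational unit vectors with $\|Hd_i\|<2/\kappa$ and $q(d_1)>\dots>q(d_M)$. Put $\omega_i=2/\kappa$ for all $i$.

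Trajectory $M$ moves with step size $\alpha_0$ as long as its norm is at least $N\alpha_0$. It therefore passes through the initial norm of every other trajectory, with the same step size. Hence the norms along each trajectory form a tail of one sequence $\xi^0>\xi^1>\cdots$.

A point $y$ of trajectory $i<M$ with norm $\xi^k$ has $k\ge1$ and radius $\xi^{k-1}-\xi^k$. A point $x$ of another trajectory with larger norm lies on a different ray, so $\|x-y\|>\|x\|-\|y\|\ge r_y$. Thus, if $x\in B_y$ is on trajectory $j>i$, then $\|x\|\le\|y\|$ and $q(x)/q(y)\le q(d_j)/q(d_i)<1$. Lemma 4.1 applies once more. □

Parts (i) and (ii) show that Theorems 3.5 and 3.6 are sharp up to constants. Part (iii) shows that Assumption 2.3 cannot be removed from Theorem 3.5, although [4] allows the step size to be kept after a success.

### 4.2. Using the coordinate directions

The poll sets of Section 4.1 depend on $f$. We now restrict ourselves to $[I\ \ {-I}]$, with $\gamma=2$ and $\alpha_0=1$, as in [4, Section 4]. The searches will repeat a cycle at smaller and smaller scales, a device familiar from counterexamples for a single direct search [1, 2].

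Let $n\ge3$ and $m=n-1$. Write $x=(x_0,y)$ with $y\in\mathbb R^m$, and denote the coordinate vectors by $e_0,\dots,e_m$. The *natural order* of polling is $e_0,\dots,e_m,-e_0,\dots,-e_m$. Dropping the normalization $\lambda_n=1$, consider
$$f(x)=\sigma^2+\frac{y^\top Gy}{6T},\qquad\sigma=x_0+y_1+\dots+y_m,\tag{4.3}$$
where $T\ge1$ and $G$ is symmetric positive definite with nonnegative entries. We describe a point by $(\sigma,y)$, and take for $\Omega$ a box large enough to contain all poll points.

For a vector $p$ of positive integers, put $p^{(j)}=(p_1,\dots,p_j,4p_{j+1},\dots,4p_m)$. Call $p$ *admissible* if
$$(Gp)_j\le T\le(Gp^{(j)})_j,\qquad j=1,\dots,m,$$
and *tight* if, in addition, all the inequalities on the right are equalities.

**LEMMA 4.4.** *Let $p$ be admissible. With a suitable polling order, a single opportunistic coordinate search with doubling and halving goes from $(\sigma,y,\alpha)=(4/3,4p,4)$ to $(1/3,p,1)$. It lowers $y_1$ to $p_1$, then $y_2$ to $p_2$, and so on, and its moves have length at most $2$. If $p$ is tight, the natural order is suitable.*

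*Proof.* A step $he_j$ changes $f$ by $h(2\sigma+h+\psi)$, where $\psi=0$ for $j=0$ and
$$\psi=\frac{2(Gy)_j+hG_{jj}}{6T}\qquad\text{for }j\ge1 .$$
While $p\le y\le4p$, we have $0\le(Gy)_j\le4T$. Thus $\psi\ge0$ if $h>0$, and $\psi<4/3$ if $h<0$. A step $+\alpha e_j$ can therefore succeed only if $\alpha<-2\sigma$, and a step $-\alpha e_j$ only if $\alpha<2\sigma+4/3$. With the natural order, this gives the following outcomes.

| $\sigma$ | $\alpha$ | outcome |
|---|---|---|
| $4/3$ | $4$ | unsuccessful |
| $4/3$ | $2$ | move along $-e_0$, to $\sigma=-2/3$, $\alpha=4$ |
| $-2/3$ | $4$ or $2$ | unsuccessful |
| $-2/3$ | $1$ | move along $e_0$, to $\sigma=1/3$, $\alpha=2$ |
| $1/3$ | $2$ | unsuccessful |

The search thus reaches $\sigma=1/3$, $\alpha=1$ with $y$ unchanged. In that state $-e_0$ and all the $+e_j$ fail, while $-e_j$ with $j\ge1$ succeeds exactly when
$$2(Gy)_j-G_{jj}>2T.\tag{4.4}$$
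Such a move leads to $\sigma=-2/3$, $\alpha=2$, and the table then returns the search to $\sigma=1/3$, $\alpha=1$.

At $y=p^{(j)}+\ell e_j$ with $1\le\ell\le3p_j$, the left-hand side of (4.4) is at least $2T+(2\ell-1)G_{jj}$. So $-e_j$ succeeds, and we poll it first. If $p$ is tight, then for $1\le i<j$ we have $y\le p^{(i)}$ and hence $(Gy)_i\le T$. These directions $-e_i$ fail, so the natural order also selects $-e_j$. □

**THEOREM 4.5.** *Let $n\ge3$. There are $c,C>0$, depending only on $n$, such that the following holds for all $\theta\ge1$ and $\bar\kappa\ge C\theta$. In each case below there are a strictly convex quadratic, with condition number at most $\bar\kappa$, and a list of $M$ active initial points for which no search ever merges in the regular run with poll set $[I\ \ {-I}]$, $\gamma=2$ and $\alpha_0=1$:*

(i) *$M\ge c(\bar\kappa/\theta)^{n-2}$, with the polling order suitably chosen at each iteration;*

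(ii) *$M\ge c(\bar\kappa/\theta)^{\lfloor(n-1)/2\rfloor}$, with the natural order at every iteration.*

*This holds for every selection of poll centers. Each search that is polled infinitely often survives at the unique minimizer, and the list has $M$ active points whenever the run is stopped.*

*Proof.* Put $R=\lceil96n\theta\rceil$, let $P\ge2R$ be an even integer, and set $T=4nP$. The set $E=\{P,P+2R,P+4R,\dots\}\cap[P,2P]$ has at least $P/(2R)$ elements.

For (i), let $G=I+\mathbf 1\mathbf 1^\top$. Choose $p_1,\dots,p_{m-1}\in E$ freely and put $p_m=\frac12(T-\sum_{j<m}p_j)$, so that $p_m\ge2P$. Then $(Gp)_j\le(Gp)_m=T$ for all $j$. For $j<m$ we also have $(Gp^{(j)})_j\ge\sum_{i<m}p_i+4p_m\ge T$. This gives $|E|^{n-2}$ admissible vectors.

For (ii), let $G$ be block diagonal with $\lfloor m/2\rfloor$ blocks $\begin{pmatrix}1&1\\1&4\end{pmatrix}$, followed by the block $(1)$ if $m$ is odd. Choose $p_{2i}\in E$ freely, put $p_{2i-1}=T-4p_{2i}$, and put $p_m=T$ if $m$ is odd. Direct substitution shows that these $|E|^{\lfloor m/2\rfloor}$ vectors are tight.

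In both families, all entries lie in $[P,T]$. The difference of two members has entries divisible by $R$ and is orthogonal to a positive vector. Hence for distinct members $p,p'$ there are indices $j,k$ with
$$p'_j\ge p_j+R,\qquad p_k\ge p'_k+R.\tag{4.5}$$

Start one search at $(\sigma,y)=(1/3,p)$ for each $p$ in the family. These points differ by integer vectors. Since $f$ is homogeneous, each search, run in isolation, repeats the cycle of Lemma 4.4 scaled by $1/4,1/16,\dots$, and converges to $0$. The normalized vectors $(y_1/p_1,\dots,y_m/p_m)$ lie on a polygonal curve that does not depend on $p$ and is totally ordered componentwise.

In the units of Lemma 4.4, every point of a cycle has radius at most $8\theta$ and satisfies $y_j\ge P$ for all $j$. So, at every scale, the radius of a point is at most $\varepsilon\min_jy_j$, where $\varepsilon=8\theta/P<1/3$.

Suppose that the balls of two points, from searches $p\ne p'$, meet. Their components $y$ and $y'$ then satisfy
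$$\max\Bigl\{\frac{y'_i}{y_i},\frac{y_i}{y'_i}\Bigr\}\le\frac{1+\varepsilon}{1-\varepsilon}<1+3\varepsilon\qquad\text{for all }i .$$
Since $R\ge3\varepsilon T$, (4.5) gives $p'_j\ge(1+3\varepsilon)p_j$ and $p_k\ge(1+3\varepsilon)p'_k$. Therefore $y'_j/p'_j<y_j/p_j$ and $y'_k/p'_k>y_k/p_k$, which contradicts the total order.

Balls of different searches are thus disjoint. A poll point lies in the ball of its center, so it is compared only with points of its own search. It is stored as active if it improves on the center, and is not stored otherwise. Every search therefore evolves as it would in isolation, whatever the selection of poll centers.

Finally, $\sigma^2+\|y\|^2$ is comparable to $\|x\|^2$, and $y^\top Gy$ to $\|y\|^2$, with constants depending only on $n$. The condition number of (4.3) is therefore at most $C'P$, with $C'$ depending only on $n$. Take for $P$ the largest even integer with $C'P\le\bar\kappa$. For $C$ large enough, $P\ge2R$ and $|E|\gtrsim\bar\kappa/\theta$. □

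## 5. Conclusions

For GLODS with simple decrease, one search per minimizer cannot be guaranteed, even on strictly convex quadratics. Under Assumptions 2.1–2.4, the worst-case number of survivors lies between $\lfloor c\Phi(H)\rfloor$ and $C\Phi(H)$ for every Hessian $H$. No fixed enlargement of the radius removes duplicates on all problems. The factor required is of the order of the condition number, and a factor of that order suffices.

The lower bounds are worst-case statements, with chosen initial points and no later search steps. They do not describe the typical outcome of random or quasi-random sampling. We have not treated the sufficient decrease version or minimizers on the boundary of $\Omega$. For the coordinate directions in their natural order and $n\ge4$, the exponent of $\kappa$ lies between $\lfloor(n-1)/2\rfloor$ and $n-2$, and we do not know its exact value.
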